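# An Exponential Gap Between Spectral and Learned Features in Softmax Regression under Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many singular vectors are needed to match a softmax layer with $k$ learned features when the data and the label are weakly dependent. For fixed alphabets and vanishing dependence, the local geometric analysis of Shisher, Ornee, and Sun gives the answer $k$. We show that at any fixed level of dependence, however weak, the worst-case answer lies between $\exp(k^{1-o(1)})$ and $\exp(O(k))$. The lower bound holds (i) for every feature that is an affine function of the Bayes action, with the output layer optimally retrained, and (ii) for distributions on which the rank-$k$ matrix approximation is almost exact. We obtain it from two examples, based on random codes and on Reed–Muller codes.

## I. Introduction

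Low-rank matrix approximation is a popular explanation of what a neural network learns. Shisher, Ornee, and Sun [1] showed that, under weak dependence, training a layer reduces locally to approximating a matrix $\tilde{\mathbf B}$ built from the Bayes action. The optimal $k$-dimensional feature is then spanned by the $k$ leading right singular vectors of $\tilde{\mathbf B}$.

This result is asymptotic: the alphabets stay fixed while the dependence level $\epsilon$ tends to zero. For large alphabets, one would like a version that holds at a small fixed $\epsilon$, perhaps at the price of $O(k)$ or $\mathrm{poly}(k)$ singular vectors and a retrained output layer. We determine this price for softmax regression, the first example in [1]. Our contributions are as follows:

- We construct distributions with $n$ labels whose likelihood ratios all lie in $[1-\epsilon,1+\epsilon]$. A softmax layer with $k=(\log n)^{1+o(1)}$ learned features extracts almost all of the mutual information, and $\tilde{\mathbf B}$ is almost of rank $k$. Yet a softmax layer on the leading $\Omega(n)=\exp(k^{1-o(1)})$ singular vectors extracts almost none of it. The same holds for every affine function of the Bayes action of that dimension (see Lemma 1 and Theorem 1).

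- We prove that $\exp(O(k))$ singular vectors always match $k$ learned features, up to a small error. Hence, the lower bound is optimal up to the $o(1)$ in its exponent (see Theorem 2 and Corollary 1).

### A. Related Work

The spectral description of softmax features under weak dependence is due to Huang et al. [2], [3]. It was extended to general losses and activation functions in [1], and it underlies the learning methods in [4]. In statistics, multiple correspondence analysis was interpreted as one proximal Newton step for a bilinear logit model [5]. Linear images of a conditional distribution also appear as the conditional mean features of [6].

Away from the weakly dependent regime, logistic factorizations can reconstruct sparse graphs at much lower rank than the truncated singular value decomposition (SVD) [7]. Allowing rare large errors also lowers the rank needed to approximate Walsh–Hadamard matrices [8], [9]. In these separations, the SVD approximates the matrix poorly. In ours, it approximates the matrix well and its features still fail. We are not aware of an earlier superpolynomial lower bound on the number of spectral features under pointwise weak dependence.

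Our lower bound is similar in spirit to the exponential bounds for the uniform approximation property of $L_1$ [10]. The construction borrows restriction to random curves from the local correction of polynomials [11], together with greedy code selection [12] and Hoeffding's averaging argument [13].

## II. Model and Problem

### A. Softmax Output Layer

Let $X\in\mathcal X$ and $Y\in\mathcal Y$ have finite alphabets and positive marginals, and let $n=|\mathcal Y|$. The hidden layers produce a feature $\mathbf f:\mathcal X\to\mathbb R^k$. As in [1, Theorem 3], any such function is allowed. The output layer has weights $\mathbf w_y\in\mathbb R^k$ and biases $b_y\in\mathbb R$, and predicts

$$Q(y|x)\propto\exp\big(\mathbf w_y^{\mathrm T}\mathbf f(x)+b_y\big).$$

The *gain* of $Q$ is the reduction in log-loss relative to predicting $P_Y$:

$$\mathcal G(Q)=\sum_{x,y}P_{X,Y}(x,y)\,\ell(x,y),\qquad \ell(x,y)=\ln\frac{Q(y|x)}{P_Y(y)}.$$

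Let $G(\mathbf f)$ be the supremum of $\mathcal G(Q)$ over all weights and biases, and let $G_k$ be the supremum of $G(\mathbf f)$ over all $k$-dimensional features. Then $0\le G(\mathbf f)\le G_k\le I(X;Y)$. Define

$$\beta(x,y)=\frac{P_{Y|X}(y|x)}{P_Y(y)}-1.$$

**Assumption 1.** For a given $\epsilon\in(0,1/2]$, we have $|\beta(x,y)|\le\epsilon$ for all $x$ and $y$.

This implies $I_{\chi^2}(X;Y)\le\epsilon^2$, which is the notion of $\epsilon$-dependence in [1]. Our lower bound therefore also holds under that notion.

### B. Spectral Features

For softmax regression, the Bayes action chosen in [1] is the vector $P_{Y|X=x}$. The matrix studied there is $\tilde{\mathbf B}=\mathbf R_L\mathbf B$, where

$$(\mathbf B)_{y,x}=\sqrt{P_X(x)}\,\big(P_{Y|X}(y|x)-P_Y(y)\big),\qquad \mathbf R_L^{\mathrm T}\mathbf R_L=\mathrm{Diag}(1/P_Y)-\mathbf 1\mathbf 1^{\mathrm T}.$$

Let $\tilde{\mathbf B}=\sum_i\sigma_i\mathbf u_i\mathbf v_i^{\mathrm T}$ be any SVD with $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros when necessary. The *spectral feature* of dimension $r$ is

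$$\mathbf f^{\mathrm{svd}}_r(x)=\Big[\sigma_i\mathbf v_i(x)/\sqrt{P_X(x)}\Big]_{i\le r}=\Big[\mathbf u_i^{\mathrm T}\mathbf R_L(P_{Y|X=x}-P_Y)\Big]_{i\le r}.\tag{1}$$

Because $\mathbf 1^{\mathrm T}\mathbf B=\mathbf 0$, the $\sigma_i$ are also the singular values of the operator

$$\mathsf T:L^2(P_Y)\to L^2(P_X),\qquad(\mathsf Tg)(x)=\sum_yP_Y(y)\beta(x,y)g(y),\tag{2}$$

whose singular functions on $\mathcal X$ are $\mathbf v_i/\sqrt{P_X}$.

**Definition 1.** A feature $\mathbf f:\mathcal X\to\mathbb R^r$ is *Bayes-linear* if $\mathbf f(x)=\mathbf A P_{Y|X=x}+\mathbf f_0$ for some $\mathbf A\in\mathbb R^{r\times n}$ and $\mathbf f_0\in\mathbb R^r$. Both may depend on $P_{X,Y}$.

By (1), spectral features are Bayes-linear. So is the feature given by [1, Theorem 2] for any fixed weights, and hence so is every feature produced by the alternating iteration described in [1].

### C. Problem Reformulation

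We write $\mathbb E$ for expectation under the product distribution $P_X\otimes P_Y$. Define the convex functions

$$\psi(u)=e^u-1-u,\qquad\psi^*(a)=(1+a)\ln(1+a)-a\quad(a\ge-1).$$

Maximizing over $u$ and using $\ln(1+a)\le a$ gives

$$au-\psi(u)\le\psi^*(a)\le a^2\qquad(u\in\mathbb R,\ a\ge-1).\tag{3}$$

Since $\mathbb E[e^{\ell}]=1$ and $\mathbb E[\beta]=0$, we have

$$\mathcal G(Q)=\mathbb E[\beta\ell-\psi(\ell)],\qquad I(X;Y)=\mathbb E[\psi^*(\beta)],\qquad\sum_i\sigma_i^2=\mathbb E[\beta^2].\tag{4}$$

In particular, no gain exceeds $\epsilon^2$, so we measure errors on this scale. For a tolerance $\tau>0$, let $r(k,\epsilon,\tau)$ be the smallest $r$ such that

$$G(\mathbf f_r^{\mathrm{svd}})\ge G_k-\tau\epsilon^2$$

for all finite alphabets and all distributions satisfying Assumption 1. Our problem is to find how $r(k,\epsilon,\tau)$ grows with $k$.

## III. Main Results: The Number of Spectral Features

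### A. Lower Bound for Bayes-Linear Features

Fix $\delta\in(0,1)$, and set

$$p=\delta/130,\qquad\theta=p\epsilon.$$

We first reduce the lower bound to a property of a code.

**Definition 2.** A kernel $\Gamma:\mathcal Y\times\mathcal Y\to\mathbb R$ has *cost at most $\theta$* if

$$\Gamma(u,y)=\frac{w}{|\Omega|}\sum_{\omega\in\Omega}\phi_{\omega,u}(y)$$

for a finite set $\Omega$, a number $w\ge0$, and vectors $\phi_{\omega,u}\in[-1,1]^{\mathcal Y}$ with the following property. There is an $M\ge3$ with $w\ln M\le\theta$ such that, for each $\omega$, the vector $\phi_{\omega,u}$ depends on $u$ only through its cell in some partition of $\mathcal Y$ into at most $M$ cells.

In words, a description of $u$ of length $\ln M$ nats suffices to estimate $\Gamma(u,y)$ without bias, by an estimate of magnitude at most $w$.

**Lemma 1.** Let $n\ge10^8/\delta^3$ and $k_0\le k$. Let $\phi_1,\ldots,\phi_{k_0}\in\{\pm1\}^{\mathcal Y}$, and put $K(u,y)=k_0^{-1}\sum_i\phi_i(u)\phi_i(y)$. Suppose that a kernel $\Gamma$ of cost at most $\theta$ satisfies

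$$|K(u,y)-\Gamma(u,y)|\le\frac{\theta}{\ln n}\qquad\text{for all }u\ne y.\tag{5}$$

Then there is a distribution $P_{X,Y}$ satisfying Assumption 1, with uniform $P_Y$ and $I(X;Y)\ge\epsilon^2/10$, such that:

(a) $G_k\ge(1-\delta)I(X;Y)$, and this is achieved by a network whose logits all lie in $[-\epsilon,\epsilon]$;

(b) $\sum_{i\le k}\sigma_i^2\ge(1-\delta)\|\tilde{\mathbf B}\|_F^2$;

(c) every Bayes-linear feature $\mathbf f$ of dimension $r\le10^{-8}\delta^3n$ has $G(\mathbf f)\le\delta I(X;Y)$.

*Proof.* See Appendix A. ∎

The idea is as follows. Most inputs carry the signals $\phi_i$, and a small fraction are decoys carrying the vectors $\phi_{\omega,u}$. A learned feature can map the decoys to zero. For a Bayes-linear feature, the relation (5) ties the logits on the decoys to the logits on the signals. Fitting the signals then forces logits of order $\epsilon/w$ on cells of probability about $1/M$. When $w\ln M\ll\epsilon$, these cells dominate the softmax, and the resulting loss outweighs the gain.

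To state the resulting bound, define $m=\lceil\log_2(k/\theta)\rceil$, $R=m^3/\theta$, and

$$H_1=\frac14(\theta^2k)^{1/3},\qquad H_2=\frac k6\exp\Big(-3\sqrt{\ln k\,\ln(4R)}\Big).\tag{6}$$

**Theorem 1.** Let $H=\max\{H_1,H_2\}$, and suppose that $e^H\ge10^8/\delta^3$. Then there is a distribution with $n\ge e^H$ labels that has all the properties in the conclusion of Lemma 1. In particular,

$$G_k\ge(1-\delta)I(X;Y),\qquad G(\mathbf f_r^{\mathrm{svd}})\le\delta I(X;Y)\quad\text{for all }r\le10^{-8}\delta^3n.$$

*Proof.* See Appendix B. ∎

For fixed $\epsilon$ and $\delta$, we have $H_2=k\exp(-O(\sqrt{\ln k\ln\ln k}))$. More generally, $H_2=k^{1-o(1)}$ whenever $\epsilon\delta=k^{-o(1)}$. The term $H_1$ covers much weaker dependence: for fixed $\delta$ and $\epsilon=k^{-\alpha}$ with $0<\alpha<1/2$, one still needs $\exp(\Omega(k^{(1-2\alpha)/3}))$ spectral features.

The quadratic approximation in [1] assigns the gain $\frac12\sum_{i\le k}\sigma_i^2$ to the spectral feature. By (b), this is nearly all of the mutual information when $\epsilon$ and $\delta$ are small. By (c), the true gain is nearly zero, although by (a) a nearly optimal network lies inside the local region of [1]. There is no contradiction with [1], because our alphabets depend on $k$ and $\epsilon$.

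### B. Upper Bound for Spectral Features

**Theorem 2.** If Assumption 1 holds, $\delta\in(0,1)$, and $r\ge\epsilon^{-2}(23/\delta)^{2k+7}$, then

$$G(\mathbf f_r^{\mathrm{svd}})\ge G_k-\delta\epsilon^2-\epsilon^4/4.$$

*Proof.* See Appendix C. ∎

Theorems 1 and 2 together give the following answer to the problem in Section II-C.

**Corollary 1.** Fix $\epsilon\in(0,1/2]$ and $\tau\in(\epsilon^2/4,1/10)$. As $k\to\infty$,

$$\exp\big(k^{1-o(1)}\big)\le r(k,\epsilon,\tau)\le\exp\big(O(k)\big).$$

The same bounds hold if $\mathbf f_r^{\mathrm{svd}}$ is replaced by the best Bayes-linear feature of dimension $r$.

*Proof.* Apply Theorem 1 with any $\delta$ such that $(1-2\delta)/10>\tau$, and Theorem 2 with $\delta=\tau-\epsilon^2/4$. ∎

### C. Two Examples

The two terms in (6) come from the following codes, which are analyzed in Appendix B.

*1) Random binary codes.* The labels are nearly orthogonal vectors in $\{\pm1\}^k$, with $\phi_i(y)=y_i$ and $\Gamma=0$. Their correlations are of order $\sqrt{(\ln n)/k}$. Hence, (5) holds for $\ln n$ up to order $(\theta^2k)^{1/3}$.

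*2) Reed–Muller codes.* The labels are multivariate polynomials over $\mathbb F_q$, and $K(u,y)$ is the fraction of points at which $u$ and $y$ agree. We estimate this fraction on a random low-degree curve, truncating the number of agreements at $m$. The curve is a good sampler, so the truncation causes very little bias. At the same time, the $q$ values of a polynomial on the curve have a description much shorter than $q$ nats. This makes the cost small, while leaving room for $\exp(k^{1-o(1)})$ labels.

## IV. Conclusion

We have shown that, at any fixed level of weak dependence, matching $k$ learned softmax features can require $\exp(k^{1-o(1)})$ spectral features, and that $\exp(O(k))$ suffice. Thus, neither polynomially many extra singular vectors nor a different linear projection makes the low-rank interpretation uniform in the alphabets. The lower bound concerns features fed directly to the output layer, and does not cover further nonlinear processing. Whether the $o(1)$ in the exponent can be removed remains open.

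## Appendix A: Proof of Lemma 1

**The distribution.** Let $\Gamma_1=\Gamma$, with parameters $(\Omega_1,w_1,M_1)$ as in Definition 2. Let $\Gamma_2$ equal $K-\Gamma_1$ off the diagonal and zero on it. By (5), $\Gamma_2$ also has cost at most $\theta$: take a one-point set $\Omega_2$, the partition into $M_2=n$ singletons, $w_2=\theta/\ln n$, and the vectors $\Gamma_2(u,\cdot)/w_2$. Since $w_1,w_2\le\theta$ and $K(y,y)=1$,

$$K=\Gamma_1+\Gamma_2+\mathrm{Diag}(d_y),\qquad|d_y|\le2.\tag{7}$$

The input is $X=(Z,S)$, where $S\in\{\pm1\}$ is uniform and independent of $Z$. The index $Z$ has one of four types, and is uniform within its type.

| Type | Probability | Index $z$ | Vector $\phi_z$ |
|---|---|---|---|
| $0$ | $p_0=1-3p$ | $i\in\{1,\ldots,k_0\}$ | $\phi_i$ |
| $j=1,2$ | $p$ each | $(\omega,u)\in\Omega_j\times\mathcal Y$ | the vector $\phi_{\omega,u}$ of $\Gamma_j$ |
| $3$ | $p$ | $z\in\{\pm1\}^{\mathcal Y}$ | $z$ |

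Let $\bar\phi_z$ be the average of $\phi_z$ over $\mathcal Y$, and set

$$P_{Y|X}(y|z,s)=\frac{1+\beta(z,s,y)}n,\qquad\beta(z,s,y)=\frac{\epsilon s}2\big(\phi_z(y)-\bar\phi_z\big).\tag{8}$$

Then $P_Y$ is uniform and Assumption 1 holds. We write $\mathbb E_j$ for expectation under $P_X\otimes P_Y$ conditioned on type $j$.

By (7), the off-diagonal entries of $K$ are at most $2\theta\le p$. Hence,

$$\frac1{k_0}\sum_i\bar\phi_i^2=\frac1{n^2}\sum_{u,y}K(u,y)\le\frac1n+p\le2p,$$

which gives $\mathbb E[\beta^2]\ge(1-3p)(1-2p)\epsilon^2/4\ge\epsilon^2/5$. The law of $\beta$ is symmetric, and $\psi^*(a)+\psi^*(-a)\ge a^2$ for $|a|\le1$. Therefore,

$$I(X;Y)\ge\tfrac12\mathbb E[\beta^2]\ge\epsilon^2/10.\tag{9}$$

**Parts (a) and (b).** Because $\phi_i$ takes values in $\{\pm1\}$, we have $P_{Y|X}(y|i,s)\propto\exp(\alpha_{i,s}\phi_i(y))$, where

$$\alpha_{i,s}=\frac12\ln\frac{1+\epsilon s(1-\bar\phi_i)/2}{1-\epsilon s(1+\bar\phi_i)/2}.$$

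The numerator and denominator are at least $1/2$ and differ by $\epsilon$, so $|\alpha_{i,s}|\le\epsilon$. Take $\mathbf f(i,s)=\alpha_{i,s}\mathbf e_i$ on type $0$ and $\mathbf f=\mathbf 0$ on the other types, with $\mathbf w_y=[\phi_i(y)]_{i\le k_0}$ and $b_y=0$. This network is exact on type $0$ and predicts $P_Y$ elsewhere. By (3), (4), and (9), its gain is at least $I(X;Y)-3p\epsilon^2\ge(1-\delta)I(X;Y)$. This proves (a).

The columns of $\tilde{\mathbf B}$ of type $0$ span a space of dimension at most $k_0$. The remaining columns have total squared norm at most $3p\epsilon^2\le\delta\,\mathbb E[\beta^2]$. The Eckart–Young theorem gives (b).

**Part (c).** Fix a Bayes-linear feature of dimension $r\le10^{-8}\delta^3n\le p^3n/16$, together with any weights and biases. We show that $\mathcal G(Q)\le13p\epsilon^2$ in four steps.

*Step 1: The form of the logits.* Let $\mathbf C=\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/n$. By (8), the logit of $y$ is a function of $y$ alone plus $s\langle\phi_z,\mathbf c_y\rangle$, where $\mathbf c_y=\frac{\epsilon}{2n}\mathbf C\mathbf A^{\mathrm T}\mathbf w_y$ and the inner product is Euclidean. All the $\mathbf c_y$ lie in one subspace $\mathcal V\subseteq\mathbb R^{\mathcal Y}$ of dimension at most $r$.

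Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and define

$$\mathcal Y_1=\{y:\|\Pi\mathbf e_y\|_2\le p/4\}.$$

Since $\sum_y\|\Pi\mathbf e_y\|_2^2\le r$, at most $16r/p^2\le pn$ labels lie outside $\mathcal Y_1$. Let $\chi(y)$ be the indicator of $\mathcal Y_1$.

Subtracting the same vector of $\mathcal V$ from every $\mathbf c_y$ does not change $Q$. We may thus assume $\sum_{y\in\mathcal Y_1}\mathbf c_y=\mathbf 0$. With $g(z,y)=\langle\phi_z,\mathbf c_y\rangle$, there are functions $a$ and $b'$ such that

$$\ell(z,s,y)=a(z,s)+b'(y)+s\,g(z,y),\qquad\sum_{y\in\mathcal Y_1}g(z,y)=0.\tag{10}$$

*Step 2: Inputs of type $0$.* Let $\tilde\phi_i$ be the average of $\phi_i$ over $\mathcal Y_1$, and put

$$\Delta_0(i,s,y)=\frac{\epsilon s}2\big(\phi_i(y)-\tilde\phi_i\big)\chi(y).$$

Because $|\tilde\phi_i-\bar\phi_i|\le2p$, the quantity $|\beta-\Delta_0|$ is at most $p\epsilon$ on $\mathcal Y_1$ and at most $\epsilon$ elsewhere. Applying (3) to $\beta-\Delta_0$ gives

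$$\mathbb E_0[\beta\ell-\psi(\ell)]\le2p\epsilon^2+\mathbb E_0[\Delta_0\ell].\tag{11}$$

The function $\Delta_0$ sums to zero over $y$ and also over $s$. Hence, $a$ and $b'$ do not contribute to $\mathbb E_0[\Delta_0\ell]$. By the second identity in (10), neither does $\tilde\phi_i$. Using (7), we obtain

$$\mathbb E_0[\Delta_0\ell]=\frac\epsilon2\,\mathbb E\big[\chi(Y)\langle K(Y,\cdot),\mathbf c_Y\rangle\big]=T_1+T_2+T_3,\tag{12}$$

where

$$T_j=\frac\epsilon2\,\mathbb E\big[\chi(Y)\langle\Gamma_j(Y,\cdot),\mathbf c_Y\rangle\big]\quad(j=1,2),\qquad T_3=\frac\epsilon2\,\mathbb E\big[\chi(Y)d_Y\langle\mathbf e_Y,\mathbf c_Y\rangle\big].$$

We next bound each $T_j$ together with the gain on the inputs of type $j$.

*Step 3: Inputs of types $1$ and $2$.* Fix $j\in\{1,2\}$. For $z=(\omega,u)$, let $\mathcal C_z$ be the cell containing $u$ in the partition associated with $\omega$. Define

$$\rho(z,y)=\frac{n}{|\mathcal C_z|}\mathbf 1\{y\in\mathcal C_z\}.$$

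The average of $\rho$ over $y$ is $1$, its average over $z$ is $1$, and $\mathbb E_j[\rho^2]\le M_j$. Since $\phi_{\omega,u}$ depends on $u$ only through its cell,

$$T_j=\frac{\epsilon w_j}2\,\mathbb E_j[\chi\rho g].$$

Let $\tilde\rho(z)$ be the average of $\rho(z,\cdot)$ over $\mathcal Y_1$. Then $0\le\tilde\rho\le1/(1-p)\le2$ and $\mathbb E_j[\tilde\rho]=1$. Put

$$\Delta_j(z,s,y)=\big(\rho(z,y)-\tilde\rho(z)\big)\,\chi(y)\,\mathbf 1\{s=1\}.$$

This function averages to zero over $y$ and also over $z$. By (10), $\mathbb E_j[\Delta_j\ell]=\frac12\mathbb E_j[\chi\rho g]$. Consequently,

$$p_0T_j=p\lambda\,\mathbb E_j[\Delta_j\ell],\qquad\lambda=\frac{p_0\epsilon w_j}{p}.\tag{13}$$

The cost bound $w_j\ln M_j\le p\epsilon$ gives $\lambda\le\lambda\ln M_j\le\epsilon^2\le1/4$. In particular, $-1\le2\lambda\Delta_j\le\rho$.

We have $\psi^*(v)\le v\ln(1+v)$ for $v\ge0$, and $\psi^*(v)\le|v|$ for $-1\le v\le0$. Therefore,

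$$\psi^*(2\lambda\Delta_j)\le2\lambda\big(\rho\ln(1+\rho)+\tilde\rho\big)\mathbf 1\{s=1\}.$$

Jensen's inequality for the probability density $\rho$ gives $\mathbb E_j[\rho\ln(1+\rho)]\le\ln(1+M_j)$. As $M_j\ge3$,

$$\mathbb E_j[\psi^*(2\lambda\Delta_j)]\le\lambda\big(\ln(1+M_j)+1\big)\le3\lambda\ln M_j\le3\epsilon^2.$$

Combining this with (13), (3), and the convexity of $\psi^*$ yields

$$\begin{aligned}p_0T_j+p\,\mathbb E_j[\beta\ell-\psi(\ell)]&\le p\,\mathbb E_j[\psi^*(\beta+\lambda\Delta_j)]\\&\le\frac p2\,\mathbb E_j\big[\psi^*(2\beta)+\psi^*(2\lambda\Delta_j)\big]\le\frac72p\epsilon^2.\end{aligned}\tag{14}$$

*Step 4: Inputs of type $3$.* For $y\in\mathcal Y_1$,

$$|\langle\mathbf e_y,\mathbf c_y\rangle|=|\langle\Pi\mathbf e_y,\mathbf c_y\rangle|\le\frac p4\|\mathbf c_y\|_2.$$

For a uniform sign vector $z$, the variable $g(z,y)$ has second moment $\|\mathbf c_y\|_2^2$ and fourth moment at most $3\|\mathbf c_y\|_2^4$. By Hölder's inequality, its mean absolute value is at least $\|\mathbf c_y\|_2/\sqrt3$. Since $|d_y|\le2$,

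$$|T_3|\le\frac{\sqrt3}4\,p\epsilon\,\mathbb E_3[\chi|g|].$$

By (10), $g(z,\cdot)$ is obtained from $\frac12(\ell(z,1,\cdot)-\ell(z,-1,\cdot))$ by subtracting its average over $\mathcal Y_1$. Hence $\mathbb E_3[\chi|g|]\le2\,\mathbb E_3|\ell|$, and so $|T_3|\le p\epsilon\,\mathbb E_3|\ell|$. Applying (3) with $\pm2\epsilon$ gives

$$p_0T_3+p\,\mathbb E_3[\beta\ell-\psi(\ell)]\le p\,\mathbb E_3\big[2\epsilon|\ell|-\psi(\ell)\big]\le4p\epsilon^2.\tag{15}$$

Finally, (4), (11), (12), (14), and (15) imply

$$\mathcal G(Q)\le\Big(2+\frac72+\frac72+4\Big)p\epsilon^2=\frac{\delta\epsilon^2}{10}\le\delta I(X;Y),$$

where the last inequality is (9). The weights and biases were arbitrary, so (c) follows. ∎

## Appendix B: Proof of Theorem 1

The hypothesis implies $H>1$. It suffices to satisfy the conditions of Lemma 1 with $n\ge e^H$.

**Case 1: $H=H_1$.** Let $\mu=\theta/(2H_1)$, so that $k\mu^2/2=8H_1$. By Hoeffding's inequality, for each $u\in\{\pm1\}^k$ the fraction of $y\in\{\pm1\}^k$ with $|\langle u,y\rangle|>\mu k$ is at most $2e^{-8H_1}$. Greedy selection therefore gives at least $e^{8H_1}/2$ vectors whose pairwise inner products are at most $\mu k$ in absolute value.

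Keep $n=\lceil e^{H_1}\rceil\le e^{2H_1}$ of them as labels, and let $\phi_i(y)=y_i$. For $u\ne y$, we have $|K(u,y)|\le\mu\le\theta/\ln n$. Thus (5) holds with $\Gamma=0$.

**Case 2: $H=H_2$.**

*Step 1: Parameters.* Let $\xi=\sqrt{\ln k/\ln(4R)}$ and $t=\lfloor\xi\rfloor$. Because $H_2>1$, we have $\xi>3$. It follows that $t+1\le\xi^2$, and so $k^{1/(t+1)}\ge4R$.

Let $q$ be the largest power of two not exceeding $k^{1/(t+1)}$, and let $d$ be the largest power of two not exceeding $q/R$. Then $q>2R$, the integer $d$ divides $q$, and

$$\frac{k}{2^{t+1}}\le q^{t+1}\le k,\qquad\frac q{2R}\le d\le\frac qR,\qquad11\le m\le q,\qquad t\ln q\le m.\tag{16}$$

*Step 2: The labels.* Let $\mathcal P$ be the space of polynomials in $t$ variables over $\mathbb F_q$ with degree less than $d$ in each variable. For $\mathbf a\in\mathbb F_q^t$ and $c\in\mathbb F_q$, define

$$\phi_{\mathbf a,c}(y)=(-1)^{\mathrm{Tr}(c\,y(\mathbf a))},\qquad y\in\mathcal P,$$

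where $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. There are $k_0=q^{t+1}\le k$ such functions. Averaging over $c$ shows that $K(u,y)$ is the fraction of points $\mathbf a$ with $u(\mathbf a)=y(\mathbf a)$.

Split $\mathbb F_q$ into sets of size $d$. Their products partition $\mathbb F_q^t$ into grids of $d^t$ points. By interpolation, the values of a uniform $y\in\mathcal P$ on any one grid are independent and uniform. For fixed $u$, the variable $d^tK(u,y)$ is thus an average of binomial variables with parameters $(d^t,1/q)$. By convexity,

$$\mathbb E_y\big[2^{d^tK(u,y)}\big]\le(1+1/q)^{d^t}\le e^{d^t/q}.$$

Markov's inequality gives

$$\Pr_y[K(u,y)>2/q]\le(e/4)^{d^t/q}\le e^{-d^t/(3q)}.$$

Greedy selection now gives a set $\mathcal Y\subseteq\mathcal P$ with $K(u,y)\le2/q$ for all distinct $u,y\in\mathcal Y$, whose size satisfies

$$\ln n\ge\frac{d^t}{3q}\ge\frac{k}{6\,(4R)^t\,k^{2/(t+1)}}\ge H_2.$$

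The second inequality uses (16), and the third uses $t\le\xi<t+1$. We also have $\ln n\le d^t\ln q\le k$.

*Step 3: The kernel $\Gamma$.* Let $\Omega$ be the set of curves $\omega:\mathbb F_q\to\mathbb F_q^t$ whose coordinates are polynomials of degree less than $m$. For a uniform $\omega\in\Omega$, the points $\omega(c)$, $c\in\mathbb F_q$, are uniform and $m$-wise independent. Define

$$N_\omega(u,y)=\big|\{c\in\mathbb F_q:u(\omega(c))=y(\omega(c))\}\big|,$$

and let $\Gamma$ be given by Definition 2 with

$$\phi_{\omega,u}(y)=\frac{\min\{N_\omega(u,y),m\}}m,\qquad w=\frac mq.$$

The vector $\phi_{\omega,u}$ depends on $u$ only through the univariate polynomial $u\circ\omega$, whose degree is less than $tdm$. We may therefore take $M=q^{tdm}$. By (16),

$$w\ln M=\frac{m^2d\,t\ln q}{q}\le\frac{m^3}R=\theta.$$

It remains to check (5). Since $K(u,y)=\mathbb E_\omega[N_\omega(u,y)]/q$ and $N_\omega\le q$,

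$$0\le K(u,y)-\Gamma(u,y)\le\Pr_\omega[N_\omega(u,y)\ge m].$$

For distinct $u,y\in\mathcal Y$, a union bound and $m$-wise independence show that this probability is at most

$$\binom qm\Big(\frac2q\Big)^m\le\Big(\frac{2e}m\Big)^m\le2^{-m}\le\frac\theta k\le\frac\theta{\ln n}.$$

Hence, Lemma 1 applies. ∎

## Appendix C: Proof of Theorem 2

Let $\eta=\delta/11$, and fix any network $Q$ with a $k$-dimensional feature. We first merge the labels into few classes, and then fit these classes with spectral features. All norms of functions on $\mathcal X$ are taken under $P_X$.

*Step 1: Merging the labels.* All the functions $\ell(\cdot,y)$ lie in the space $\mathcal U$ spanned by the $k$ feature coordinates, the constant function, and the logarithm of the softmax normalizer. Its dimension is at most $k+2$. Equip $\mathcal U$ with the $L^1$ norm. Each label $y$ defines a linear functional $u\mapsto\mathbb E[\beta(X,y)u(X)]$ on $\mathcal U$ of norm at most $\epsilon$.

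By the usual volume argument, the dual ball of radius $\epsilon$ is covered by at most $(1+2/\eta)^{k+2}$ balls of radius $\eta\epsilon$. We thus obtain a partition of $\mathcal Y$ into nonempty classes $\mathcal C_1,\ldots,\mathcal C_J$, with $J\le(23/\delta)^{k+2}$, such that functionals in the same class differ in norm by at most $2\eta\epsilon$. Define

$$\pi_j=P_Y(\mathcal C_j),\qquad\bar\beta_j=\mathsf T(\mathbf 1_{\mathcal C_j}/\pi_j),$$

with $\mathsf T$ as in (2). The function $\bar\beta_j$ is the average of $\beta(\cdot,y)$ over $\mathcal C_j$, so $|\bar\beta_j|\le\epsilon$.

We claim that, for all $u\in\mathcal U$ and $y\in\mathcal C_j$,

$$\mathbb E\big[\beta(X,y)u(X)-\psi(u(X))\big]\le\mathbb E[\psi^*(\bar\beta_j)]+8\eta\epsilon^2.\tag{17}$$

This is clear if the left side is nonpositive. Otherwise, let $v=\|u\|_1>0$. Using $\psi(u)\ge\psi(-|u|)$, Jensen's inequality, and $e^{-v}\ge(2-v)/(2+v)$, we get

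$$\epsilon v\ge\mathbb E[\psi(u)]\ge\psi(-v)\ge\frac{v^2}{2+v}.$$

Hence $v\le2\epsilon/(1-\epsilon)\le4\epsilon$. Replacing $\beta(\cdot,y)$ by $\bar\beta_j$ then changes the left side of (17) by at most $8\eta\epsilon^2$, and (3) proves the claim.

Taking $u=\ell(\cdot,y)$ in (17) and averaging over $y$ gives

$$\mathcal G(Q)\le\sum_j\pi_j\,\mathbb E[\psi^*(\bar\beta_j)]+8\eta\epsilon^2.\tag{18}$$

*Step 2: A model with linear logits.* Call a class *large* if $\pi_j\ge\eta/J$. The other classes have total probability at most $\eta$. Let $u(x,y)=\bar\beta_j(x)$ if $y$ lies in a large class $\mathcal C_j$, and let $u(x,y)=0$ otherwise. Define $Q_1(y|x)\propto P_Y(y)e^{u(x,y)}$. Applying $\ln v\le v-1$ to its normalizer gives

$$\mathcal G(Q_1)\ge\mathbb E[\beta u-\psi(u)]=\sum_{j\text{ large}}\pi_j\,\mathbb E\big[\bar\beta_j^2-\psi(\bar\beta_j)\big].$$

The power series of $\psi(a)+\psi^*(a)-a^2$ starts at degree four, and its coefficients have magnitude at most $1/8$. This function is therefore at most $a^4/4$ for $|a|\le1/2$. Together with (18) and $\psi^*(\bar\beta_j)\le\epsilon^2$, this yields

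$$\mathcal G(Q_1)\ge\mathcal G(Q)-9\eta\epsilon^2-\epsilon^4/4.\tag{19}$$

*Step 3: Projection onto the spectral features.* For each large class, replace $\bar\beta_j$ by its orthogonal projection $\hat\beta_j$ onto the span of the coordinates of $\mathbf f_r^{\mathrm{svd}}$. The resulting model $Q_2$ is a softmax layer on $\mathbf f_r^{\mathrm{svd}}$. By (4), $\sigma_{r+1}^2\le\epsilon^2/r$, so

$$\|\bar\beta_j-\hat\beta_j\|_2^2\le\frac{\sigma_{r+1}^2}{\pi_j}\le\frac{J\epsilon^2}{\eta r}.$$

If every logit changes by at most $v$, then every log-probability changes by at most $2v$. Therefore,

$$|\mathcal G(Q_2)-\mathcal G(Q_1)|\le2\,\mathbb E\Big[\max_{j\text{ large}}|\bar\beta_j-\hat\beta_j|\Big]\le\frac{2J\epsilon}{\sqrt{\eta r}}\le2\eta\epsilon^2,$$

where the last step uses $r\ge\epsilon^{-2}(23/\delta)^{2k+7}\ge J^2/(\eta^3\epsilon^2)$. Combining this with (19) gives

$$G(\mathbf f_r^{\mathrm{svd}})\ge\mathcal G(Q)-\delta\epsilon^2-\epsilon^4/4.$$

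Taking the supremum over $Q$ proves the theorem. ∎
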